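# A superpolynomial lower bound for the waiting time of linear control systems on homogeneous spaces of nilpotent groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The waiting time at a singularity of the drift is the infimum of the times at which the singularity is interior to its own reachable set. For all large $n$, we construct controllable one-input linear control systems on homogeneous spaces of nilpotent Lie groups such that the space has dimension at most $n$, the linearized drift has only the eigenvalues $\pm i$, and the waiting time is at least $2^{c\sqrt n}$. With rationally independent frequencies in $[1,2]$, the same construction gives projections of regular systems on nilpotent groups. The examples are weighted homogeneous polynomial cascades of oscillators. For such cascades, under the rank condition and with frequencies at least one, the waiting time never exceeds $\pi2^{n/2}$, and its supremum over cascades with at most $\ell$ layers has exact order $2^\ell$.

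**Keywords:** Linear control systems, control sets, nilpotent Lie groups, minimal time

**Mathematics Subject Classification (2020):** 93B05, 22E25, 93C10

## 1 Introduction

An equilibrium in the interior of a control set can be left and reached again, while one on the boundary may be impossible to return to. Da Silva and Rojas [7] proved that a linear control system with regular drift on a nilpotent group has, under the Lie algebra rank condition, exactly one control set with nonempty interior, and that the identity $e$ lies in its closure. Their proof gives more. For every small $S>0$ there are points $x$, as close to $e$ as we wish, with
$$x\in\operatorname{int}\mathcal O_S^+(x).\tag{1}$$
The natural improvement is to take $x=e$ in (1). Real eigenvalues can make this impossible (Example 4.2). If the spectrum is purely imaginary, then [7] and the recent [6, Theorem 3.9] imply controllability, so (1) holds at $e$ for some $S$. If the flow of the drift is periodic, one period is enough (Remark 2.2).

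These conclusions pass to homogeneous spaces of the group, which are the state spaces appearing in Jouan's equivalence theorem [8]. We call the infimum of the times $S$ for which (1) holds at the singularity the *waiting time*. How long can it be if all the frequencies of the linearized drift are at least one?

In this paper, we show that no polynomial in the dimension of the homogeneous space bounds it. We work with *cascades*, which are triangular systems of oscillators with weighted homogeneous polynomial couplings and frequencies at least one (Definition 2.4). Let $T(n)$ be the supremum of the waiting times of cascades of dimension at most $n$ satisfying the rank condition. We prove that, for an absolute constant $c>0$ and all large $n$,
$$2^{c\sqrt n}\le T(n)\le\pi2^{n/2}.$$
The lower bound is the main result (Theorem 3.4). It holds for every control range, and either with all frequencies equal to one or for projections of the regular systems of [7]. The upper bound is elementary. It shows that small coefficients, near resonances and high degrees cannot make the waiting time arbitrarily long in a fixed dimension. If one counts the layers of the cascade instead of its dimension, the order of growth is exactly $2^\ell$ (Theorem 3.6).

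We do not close the gap between $\sqrt n$ and $n$ in the exponent. Also, $n$ is the dimension of the homogeneous space. The couplings have high degree and the acting group may be much larger. In terms of the dimension of the group, we obtain only a linear lower bound.

That rotation can compensate for a one-sided forcing goes back to the theory of positive controls [1]. Cerpa and Crépeau [2, 3] used it for nonlinear terms, and our upper bound is a version of their idea. Lower bounds on the time have been obtained for particular equations from the sign of a quadratic term, as in [4]. The analogous argument here gives the linear bound of Example 4.1, and we know of no earlier superlinear bound. Two of our arguments have relatives in other fields. The level crossings in Lemma 3.3 play the role of Krieger's markers [10], and the splitting of cycles in Theorem 3.6 resembles the length estimates for the derived series of a free group [11].

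Section 2 recalls what we need from [7], introduces cascades and proves the upper bound. Section 3 begins with two technical lemmas and then proves the lower bounds, first in the dimension and then in the number of layers. Section 4 contains examples on two-step groups. One of them shows that compactness of the set of singularities, the hypothesis of Theorem 3.4 in the arXiv version of [7], does not suffice for the existence of a control set with nonempty interior.

### Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\mathbb R)$. A polynomial on $\mathbb C^k$ is a polynomial in the coordinates and their conjugates. All systems have one input. Controls are piecewise constant, with values in a compact interval $\Omega$ such that $0\in\operatorname{int}\Omega$. Solutions are denoted by $\phi(S,x,\mathbf u)$, and $\mathcal O_S^+(x)$ is the set reachable from $x$ in time $S$.

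## 2 Background

### 2.1 Linear control systems and the waiting time

Let $N$ be a connected nilpotent Lie group, and let $\mathfrak n$ be its Lie algebra of right-invariant vector fields. A **linear control system (LCS)** on $N$ has the form
$$\dot x=\mathcal X(x)+uY(x),$$
where $Y\in\mathfrak n$ and the flow $\varphi_S$ of $\mathcal X$ consists of automorphisms. It is **regular** if the derivation $A=[\mathcal X,\cdot\,]$ of $\mathfrak n$ is invertible. It satisfies the **Lie algebra rank condition (LARC)** if the fields $A^kY$, $k\ge0$, generate $\mathfrak n$. An LCS on a homogeneous space is the projection of such a system to $N/H$, where $H$ is a closed $\varphi$-invariant subgroup.

On $N$ we have $\mathcal O_S^+(x)=\mathcal O_S^+(e)\varphi_S(x)$. The following is contained in [7, Theorem 3.2, Corollary 3.3] and their proofs.

**2.1 Theorem:** *A regular LCS on $N$ satisfying the LARC has exactly one control set with nonempty interior. For all sufficiently small $S>0$, the identity lies in the closure of the set of points satisfying (1).*

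If $o$ is a singularity of the drift, the **waiting time** at $o$ is
$$\tau:=\inf\{S>0;\ o\in\operatorname{int}\mathcal O_S^+(o)\}\in[0,\infty].$$
The sets $\mathcal O_S^+(o)$ increase with $S$. Under the LARC, each of them has nonempty interior.

**2.2 Remark:** In Theorem 2.1, suppose that $\varphi_T=\mathrm{id}$ for some $T>0$. Take $x$ satisfying (1) with $S=T/k$ and $k$ a large integer. Repeating the closed trajectory $k$ times gives $x\in\operatorname{int}\mathcal O_T^+(x)=(\operatorname{int}\mathcal O_T^+(e))x$. Hence $\tau\le T$.

A **loop of length $L$** is a trajectory on $[0,L]$ that starts and ends at $o$. It is **nontrivial** if it is not constant. A loop can be lengthened by resting at $o$.

**2.3 Lemma:** *If $Y(o)\ne0$ and there is no nontrivial loop of length $L$, then $\tau\ge L$.*

**Proof:** Suppose that $o\in\operatorname{int}\mathcal O_S^+(o)$ with $S<L$. For a constant control $u\ne0$ and small $s>0$, the point $\phi(-s,o,u)$ differs from $o$ and lies in $\mathcal O_S^+(o)$. This gives a nontrivial loop of length $S+s\le L$. $\square$

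### 2.2 Cascades

**2.4 Definition:** A **cascade** of dimension $n=2(r+1)$ is a system on $\mathbb C^{r+1}$ of the form
$$\dot z_0=i\omega_0z_0+u,\qquad \dot z_j=i\omega_jz_j+P_j(z_0,\dots,z_{j-1}),\quad j=1,\dots,r,$$
with real frequencies $\omega_j\ge1$ and polynomials $P_j$. We require positive integer weights $d_0=1,d_1,\dots,d_r$ such that
$$P_j\circ\delta_\lambda=\lambda^{d_j}P_j\quad(\lambda>0),\qquad\text{where }\delta_\lambda(z):=(\lambda^{d_j}z_j)_j.$$
The cascade has **depth at most $\ell$** if $\{1,\dots,r\}$ splits into at most $\ell$ consecutive blocks, called **layers**, with two properties: the frequency is constant on each layer, and each $P_j$ involves only $z_0$ and variables of earlier layers.

We always take $o=0$. The linearized drift has the eigenvalues $\pm i\omega_j$. A loop is nontrivial if and only if $z_0\not\equiv0$.

Let $\mathcal X$ and $Y$ be the drift and the control field, and let $\mathfrak n$ be the Lie algebra generated by the fields $\operatorname{ad}_{\mathcal X}^kY$. The LARC for a cascade means that $\mathfrak n$ spans the tangent space at every point.

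**2.5 Proposition:** *For any cascade, the following hold.*

1. *If it satisfies the LARC, it is the projection to a homogeneous space of an LCS satisfying the LARC on a simply connected nilpotent group.*
2. *This LCS is regular if $\omega_j\notin\sum_{d_k<d_j}\mathbb Z\omega_k$ for every $j$.*
3. *By deleting some equations, other than the first, and substituting polynomials for the deleted variables, one obtains a cascade that satisfies the LARC and whose loops are given by the same controls. The remaining weights and frequencies are unchanged, and the depth does not increase. If no $P_j$ has a linear term, this remains true.*

**Proof:** 1. Give the monomial field $z^\alpha\bar z^\beta\partial_{z_j}$, and its conjugate, the degree $\sum_k(\alpha_k+\beta_k)d_k-d_j$. The real fields formed by monomials of negative degree make up a finite-dimensional nilpotent Lie algebra $\mathfrak m$. They are complete, being triangular when the variables are sorted by weight. Since $\mathcal X$ has degree $0$ and $Y$ has degree $-1$, we have $\mathfrak n\subset\mathfrak m$.

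By Palais' theorem [12], a finite-dimensional Lie algebra of complete fields integrates to an action of the corresponding simply connected group. Let $N$ be this group for $\mathfrak n$. The derivation $\operatorname{ad}_{\mathcal X}$ and the field $Y$ define an LCS on $N$ that satisfies the LARC. Since $\mathcal X(0)=0$, the map $g\mapsto g\cdot0$ sends its trajectories to trajectories of the cascade. This is the construction of [8]. If the cascade satisfies the LARC, the action is transitive.

2. The diagonal part of $\mathcal X$ acts on $z^\alpha\bar z^\beta\partial_{z_j}$ with the eigenvalue
$$i\Big(\sum_k(\alpha_k-\beta_k)\omega_k-\omega_j\Big).\tag{2}$$
Choose a second system of weights, growing so fast that $z_j$ is heavier than every monomial of $P_j$. Bracketing with the rest of $\mathcal X$ strictly lowers this second degree. So the eigenvalues of $\operatorname{ad}_{\mathcal X}$ on $\mathfrak m$ are numbers of the form (2) and their conjugates. For fields in $\mathfrak m$, only indices with $d_k<d_j$ occur in the sum, so none of these numbers is zero.

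3. The equation for $z_0$ satisfies the LARC. Suppose that the first $k$ equations do, and consider the cascade formed by the first $k+1$. Let $M=N\cdot0\subset\mathbb C^k\times\mathbb C$. This orbit contains every trajectory starting at $0$. It is invariant under the maps $\delta_\lambda$, because $\mathfrak n$ is spanned by homogeneous fields.

The space $T_0M$ projects onto $\mathbb C^k$ and is invariant under the linearized drift. Its intersection with $\{0\}\times\mathbb C$ is therefore invariant under multiplication by $i$, which leaves two cases.

If the intersection is $\{0\}\times\mathbb C$, then $M$ is open. By dilation, $M$ is the whole space, and the LARC holds.

If the intersection is trivial, then $M\to\mathbb C^k$ is an equivariant map between homogeneous spaces of equal dimension. It is thus a covering, and hence a diffeomorphism. So $M$ is the graph of a smooth function $Q$ with $Q\circ\delta_\lambda=\lambda^{d_k}Q$. By Taylor's formula, $Q$ is a polynomial with $Q(0)=0$. We delete the equation for $z_k$ and replace $z_k$ by $Q$ in the later ones. This preserves all the stated properties, and we continue with the next equation. $\square$

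**2.6 Proposition:** *A cascade of depth at most $\ell$ satisfying the LARC is controllable, and $\tau\le2\pi(2^\ell-1)$.*

**Proof:** Call a control on $[0,S]$ *inner* if it takes $0$ into $\operatorname{int}\mathcal O_S^+(0)$. Inner controls exist for every $S>0$. Any continuation of an inner control is inner, because the maps $\phi(t,\cdot,\mathbf u)$ are diffeomorphisms. Multiplying a control by $\lambda\in(0,1]$ applies $\delta_\lambda$ to its endpoint, and so also keeps it inner. Finally, small values of $z_0$ can be steered to zero in any prescribed time. Hence, for every $S_0>0$, some inner control $\mathbf u_0$ on $[0,S_0]$ ends with $z_0=0$.

Suppose that $\mathbf u_{j-1}$ is inner on $[0,S_{j-1}]$ and ends with $z_0$ and the first $j-1$ layers equal to zero. Let $v$ be the final value of layer $j$, and let $\omega$ be its frequency. Choose $s\in[S_{j-1},S_{j-1}+2\pi]$ with $e^{i\omega s}=-1$. Define $\mathbf u_j$ by applying $\mathbf u_{j-1}$, then the zero control until time $s$, and then $\mathbf u_{j-1}$ again.

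The earlier layers repeat their loop, and layer $j$ ends at $e^{i\omega s}v+v=0$. Moreover, $S_j\le2S_{j-1}+2\pi$. Thus $\tau\le2^\ell S_0+2\pi(2^\ell-1)$, and we let $S_0\to0$.

For controllability, use induction on the number of equations, starting with no equations. Choose $S>\tau$ with $e^{i\omega_rS}=1$. For each small $v\in\mathbb C$, some control takes $0$ to $(0,v)$ in time $S$. The same control takes $(0,z)$ to $(0,z+v)$. So any two points of $\{0\}\times\mathbb C$ can be joined. By the induction hypothesis, every point can be steered to this plane and reached from it. $\square$

## 3 Lower bounds for the waiting time

Along a loop, the forcing $g$ of an oscillator of frequency $\omega$ must satisfy $\int e^{-i\omega t}g\,dt=0$. We will build forcings for which this cancellation is impossible on longer and longer intervals, whatever the control.

Until the end of Section 3.1, fix an integer $\ell\ge1$ and put
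$$L:=2^\ell,\qquad p:=32\ell,\qquad w:=2^{22}p.$$
We make no attempt to optimize constants.

**3.1 Definition:** Let $R\ge1$. A function $h:\mathbb R\to\mathbb C^2$ is **$R$-coherent** if $h=h_0+h_1$, where $h_0,h_1$ are integrable and vanish outside $[0,L]$, and
$$\|h_0\|_1>0,\qquad \|h_1\|_1\le\frac{\|h_0\|_1}{100L},\qquad \Big|\int_Ih_0\Big|\ge\frac12\int_I|h_0|$$
for every interval $I$ of length $R$.

A nonzero function $y\in C^{w+1}(\mathbb R,\mathbb C^2)$ is **$R$-slow** if it vanishes outside $[0,L]$ and
$$\|y^{(k)}\|_2\le(2^{10}/R)^k\|y\|_2,\qquad 0\le k\le w+1.$$

The first lemma passes from coherence to slowness by integration.

**3.2 Lemma:** *Let $1\le R\le L$. If $y\in C^{w+2}(\mathbb R,\mathbb C^2)$ vanishes outside $[0,L]$ and $y^{(w+2)}$ is $R$-coherent, then $y$ is $R$-slow.*

**Proof:** Write $y^{(w+2)}=h_0+h_1$ as above. Put $v:=y^{(w+1)}$ and
$$\Delta_sf:=f(\cdot+s)-f,\qquad a_s(t):=\int_t^{t+s}|h_0|,\qquad b(t):=\int_t^{t+R}|h_1|.$$
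The function $a_R$ has integral $R\|h_0\|_1$ and is supported in $[-R,L]$. Therefore
$$\alpha:=\|a_R\|_2\ge R\|h_0\|_1/\sqrt{2L}>0.$$
Also, $\|b\|_2^2\le\|b\|_\infty\|b\|_1\le R\|h_1\|_1^2$, so $\|b\|_2\le\alpha/50$.

Coherence gives $a_R/2\le|\Delta_Rv|+b$. Hence $\alpha/2\le2\|v\|_2+\alpha/50$, and so $\alpha\le5\|v\|_2$. In particular, $v\ne0$.

Let $\rho:=R/256$. Since $a_R$ is a sum of $256$ translates of the nonnegative function $a_\rho$, we have $\|a_\rho\|_2\le\alpha/16$. For $0\le s\le\rho$, it follows that
$$\|\Delta_sv\|_2\le\|a_\rho\|_2+\|b\|_2\le\tfrac12\|v\|_2.$$
The identity $\rho^{-1}\Delta_\rho y^{(w)}-v=\rho^{-1}\int_0^\rho\Delta_sv\,ds$ now gives $\frac12\|v\|_2\le2\rho^{-1}\|y^{(w)}\|_2$. That is,
$$\|y^{(w+1)}\|_2\le(2^{10}/R)\,\|y^{(w)}\|_2.$$
Integration by parts gives $\|y^{(k)}\|_2^2\le\|y^{(k-1)}\|_2\|y^{(k+1)}\|_2$. So the ratios $\|y^{(k+1)}\|_2/\|y^{(k)}\|_2$ are nondecreasing in $k$, and those with $k\le w$ are at most $2^{10}/R$. $\square$

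The second lemma goes back from slowness to coherence and gains a factor two. The idea is that the jet of a slow function nearly determines a smoothed version $E$ of $|y|^2$. A high power of $E'$ singles out times around which $E$ is strictly monotone. Nearby times of this kind agree on the moment at which $E$ crosses a given level, and that moment serves as a common origin for the phase.

**3.3 Lemma:** *Let $1\le R\le L$ and $\omega\in[1,2]$. There is a homogeneous polynomial $G:(\mathbb C^2)^w\to\mathbb C^2$ of degree at least two, with $G(e^{i\theta}\xi)=G(\xi)$ for all real $\theta$, such that*
$$h(t):=e^{-i\omega t}\,G\big(y(t),y'(t),\dots,y^{(w-1)}(t)\big)$$
*is $2R$-coherent for every $R$-slow function $y$.*

**Proof:** By homogeneity, it suffices to consider $y$ with $\|y\|_2=1$. Put
$$B:=2^{10}/R,\qquad b:=2^9R,\qquad W:=16R,\qquad\varepsilon:=L^{-100}.$$
The inequality $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$ gives
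$$\|y^{(k)}\|_\infty\le32B^k,\qquad 0\le k\le w.\tag{3}$$
So the jets $\xi(t):=(y(t),\dots,y^{(w-1)}(t))$ lie in a compact set $\mathcal B$ that does not depend on $y$. We proceed in four steps.

**Step 1:** *The smoothed energy has a slowly varying derivative.*

Let $\kappa$ be the convolution of $p+2$ copies of the uniform probability density on $[-b/2,b/2]$. Define
$$E:=\kappa*|y|^2,\qquad\sigma:=\|E'\|_\infty.$$
The nonnegative function $E$ has integral one. It is supported in an interval of length $L+(p+2)b\le L^{16}$. Hence
$$\|E\|_\infty\le L^{16}\sigma\qquad\text{and}\qquad\sigma\ge L^{-32}=2^{-p}.$$
Differentiating a uniform factor produces a difference quotient of step $b$. Therefore $\|E^{(p+1)}\|_\infty\le(2/b)^{p+1}/b\le(2/b)^p$.

Kolmogorov's inequality [9] states that a bounded real function $f$ on $\mathbb R$ with bounded $p$-th derivative satisfies
$$\|f'\|_\infty\le2\|f\|_\infty^{1-1/p}\|f^{(p)}\|_\infty^{1/p}.$$
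For $f=E'$, it gives $\|E''\|_\infty\le4\sigma^{1-1/p}/b\le8\sigma/b$. Thus $F:=E/\sigma$ satisfies
$$0\le F\le L^{16},\qquad\|F'\|_\infty=1,\qquad\|F''\|_\infty\le\frac1{64R}.\tag{4}$$
Let $\mathcal T:=\{t;\ |F'(t)|\ge1-3\varepsilon\}$. By (4), for each $t\in\mathcal T$,
$$F\text{ is monotone on }[t-W,t+W],\text{ and there }\tfrac12\le|F'|\le1.\tag{5}$$

**Step 2:** *Level crossings of $F$ determine a locally constant phase on $\mathcal T$.*

Let $\beta(x):=\max(3-4|x|,0)$ and $\chi(x):=\max(1-4|x|,0)$. For a real continuous function $f$ on $[-W,W]$ and $c\in\{0,1\}$, define
$$\Theta_c(f):=\sum_{k\equiv c\ (\mathrm{mod}\ 2)}\beta\Big(\frac{f(0)}{4R}-k\Big)\int_{-W}^W\chi\big(f(s)-4Rk\big)e^{-i\omega s}\,ds.$$
Each of the two sums has at most one nonzero term. Each term is Lipschitz in $f$ with constant $26W$. So $\Theta:=(\Theta_0,\Theta_1)$ satisfies
$$|\Theta(f)-\Theta(\tilde f)|\le2^{11}L\,\sup|f-\tilde f|.\tag{6}$$
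Write $f_t(s):=F(t+s)$. We claim that:

- **(a)** $|\Theta(f_t)|\ge1/8$ for all $t\in\mathcal T$.
- **(b)** For each $c$ and each interval $I$ of length $2R$, the nonzero values of $e^{-i\omega t}\Theta_c(f_t)$, $t\in\mathcal T\cap I$, all have the same argument.

Let $t\in\mathcal T$, and let $k$ be such that the factor $\beta$ is nonzero, that is, $|F(t)-4Rk|<3R$. By (5), the set
$$J(t,k):=\{s\in[t-W,t+W];\ |F(s)-4Rk|<1/4\}$$
is an interval of length at most one, contained in $[t-7R,t+7R]$. The function $F-4Rk$ maps it onto $(-1/4,1/4)$. If $c$ is the parity of $k$, then
$$e^{-i\omega t}\Theta_c(f_t)=\beta\Big(\frac{F(t)}{4R}-k\Big)\int_{J(t,k)}\chi\big(F(s)-4Rk\big)e^{-i\omega s}\,ds.\tag{7}$$
On $J(t,k)$, the angle $\omega s$ stays within $1$ of its value at the midpoint. Since $|F'|\le1$ and $\int\chi=1/4$, the integral in (7) has modulus at least $(\cos1)/4\ge1/8$. For an integer $k$ nearest to $F(t)/(4R)$, the factor $\beta$ is at least one. This proves (a).

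Now let $t,t'\in\mathcal T\cap I$ have nonzero terms with indices $k,k'$ of the same parity. Then $4R|k-k'|<3R+2R+3R$, so $k=k'$. Both $J(t,k)$ and $J(t',k)$ lie within $9R<W$ of both $t$ and $t'$, and so they coincide. By (7), this proves (b).

**Step 3:** *The jet $\xi(t)$ determines $\Theta(f_t)$ up to a small error.*

For $\xi=(\xi_0,\dots,\xi_{w-1})$, define
$$T_\xi(x):=\sum_{k<w}\xi_k\frac{x^k}{k!},\qquad\mathcal E_\xi:=\kappa*|T_\xi|^2,\qquad q(\xi):=\mathcal E_\xi'(0).$$
Both $\mathcal E_\xi(s)$ and $q(\xi)$ are real linear functions of the Hermitian matrix $\xi\xi^*$, where $\xi$ is viewed as a column in $\mathbb C^{2w}$. For $|s|\le W$, they involve $T_\xi(x)$ only for $|x|\le pb$.

Since $Bpb=w/8$, Taylor's formula and (3) give, for such $x$,
$$|y(t+x)-T_{\xi(t)}(x)|\le32\,\frac{(w/8)^w}{w!}\le32\cdot2^{-w}.$$
So the squared norms of these two vectors differ by at most $2^{12-w}\le\varepsilon\sigma$. Since $\|\kappa\|_1=1$ and $\|\kappa'\|_1\le1$, we obtain, for all $t\in\mathbb R$ and $|s|\le W$,
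$$|\mathcal E_{\xi(t)}(s)-E(t+s)|\le\varepsilon\sigma,\qquad|q(\xi(t))-E'(t)|\le\varepsilon\sigma.\tag{8}$$

Let $t\in\mathcal T$. By (8), $|q(\xi(t))|/\sigma\in[1-4\varepsilon,1+\varepsilon]$, and in particular $|q(\xi(t))|\ge2^{-p-1}$. By (4) and (8), the function $\mathcal E_{\xi(t)}/|q(\xi(t))|$ is within $10\varepsilon L^{16}$ of $f_t$ on $[-W,W]$. So (6) gives
$$\Big|\Theta\Big(\frac{\mathcal E_{\xi(t)}}{|q(\xi(t))|}\Big)-\Theta(f_t)\Big|\le L^{-68},\qquad t\in\mathcal T.\tag{9}$$

**Step 4:** *Construction of $G$.*

Since $\mathcal E_\xi\ge0$, we have $\mathcal E_\xi/|q(\xi)|=|\mathcal E_\xi/q(\xi)|$. Hence $\Theta(\mathcal E_\xi/|q(\xi)|)$ is a continuous function of the matrix $\xi\xi^*/q(\xi)$. By the Weierstrass theorem, there is a $\mathbb C^2$-valued polynomial $\psi$ such that
$$\Big|\psi\Big(\frac{\xi\xi^*}{q(\xi)}\Big)-\Theta\Big(\frac{\mathcal E_\xi}{|q(\xi)|}\Big)\Big|\le L^{-68}\quad\text{if }\xi\in\mathcal B\text{ and }|q(\xi)|\ge2^{-p-1}.\tag{10}$$
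Fix an even integer $d\ge\deg\psi$. For an even integer $M\ge2$, put
$$G_0(\xi):=q(\xi)^d\,\psi\big(\xi\xi^*/q(\xi)\big),\qquad G:=q^MG_0.$$
These are homogeneous polynomials in $\xi\xi^*$, and they do not depend on $y$. Decompose $h=h_0+h_1$ with
$$h_0(t):=\mathbf 1_{\mathcal T}(t)\,q(\xi(t))^{M+d}\,e^{-i\omega t}\,\Theta(f_t).$$
Both parts vanish outside $[0,L]$, where $\xi(t)=0$. By (b), each component of $h_0$ has constant argument on any interval $I$ of length $2R$. Hence $|\int_Ih_0|\ge2^{-1/2}\int_I|h_0|$.

It remains to estimate $h_1$. On $\mathcal T$, (a), (9) and (10) give
$$|h_1|\le16L^{-68}|h_0|\le|h_0|/(200L).$$
Outside $\mathcal T$, (8) gives $|q(\xi(t))|\le(1-2\varepsilon)\sigma$. So
$$\int_{\mathbb R\setminus\mathcal T}|h_1|\le L\max_{\mathcal B}|G_0|\;(1-2\varepsilon)^M\sigma^M.$$
On the other hand, consider the interval of length $\varepsilon$ centered at a maximum point of $|F'|$. There, (4) and (8) give $|F'|\ge1-\varepsilon/2$ and $|q(\xi(t))|\ge(1-\frac32\varepsilon)\sigma$. So, by (a),
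$$\|h_0\|_1\ge\frac\varepsilon8\,2^{-(p+1)d}\,\big(1-\tfrac32\varepsilon\big)^M\sigma^M>0.$$
The ratio of the last two bounds does not depend on $y$, and it tends to zero as $M\to\infty$. Choose $M$ so that it is at most $1/(200L)$. Then $h$ is $2R$-coherent. $\square$

### 3.1 The bound in terms of the dimension

**3.4 Theorem:** *Let $\ell\ge1$ and $\nu,\nu_0,\dots,\nu_\ell\in[1,2]$. There is a cascade of dimension at most $2^{31}\ell^2$, with frequencies among these numbers, that satisfies the LARC and has the following properties for every control range.*

1. *It is controllable.*
2. *It has no nontrivial loop of length $2^\ell$. In particular, $\tau\ge2^\ell$.*
3. *It is an LCS on a homogeneous space of a nilpotent group. If $\nu,\nu_0,\dots,\nu_\ell$ are rationally independent, it is the projection of a regular LCS satisfying the LARC.*

**Proof:** Start with $\dot z_0=i\nu z_0+u$. For $j=0,\dots,\ell$, add variables $\xi_0^j,\dots,\xi_{w+1}^j\in\mathbb C^2$ with
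$$\dot\xi_{w+1}^j=i\nu_j\xi_{w+1}^j+g_j,\qquad\dot\xi_k^j=i\nu_j\xi_k^j+\xi_{k+1}^j\quad(k=w,\dots,0).$$
The forcings are
$$g_0:=(|z_0|^2,0),\qquad g_{j+1}:=G_j(\xi_0^j,\dots,\xi_{w-1}^j),$$
where $G_j$ is given by Lemma 3.3 with $R=2^j$ and $\omega=\nu_{j+1}$.

Give weight $2$ to the variables $\xi^0_k$. Give the variables $\xi^{j+1}_k$ the weight of the $\xi^j_k$ multiplied by $\deg G_j$. We obtain a cascade of dimension $2+4(w+2)(\ell+1)\le2^{31}\ell^2$.

Suppose that it has a nontrivial loop of length $L=2^\ell$, and extend the loop by zero to $\mathbb R$. The functions $y_j(t):=e^{-i\nu_jt}\xi_0^j(t)$ vanish outside $[0,L]$ and satisfy
$$y_j^{(k)}=e^{-i\nu_jt}\xi_k^j\quad(k\le w+1),\qquad y_j^{(w+2)}=e^{-i\nu_jt}g_j.$$
We show by induction that $y_j^{(w+2)}$ is $2^j$-coherent.

For $j=0$ we may take $h_1=0$. Indeed, $z_0\not\equiv0$, and on an interval of length one the angle $\nu_0t$ stays within $1$ of its value at the midpoint, while $\cos1>1/2$.

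If the claim holds for some $j<\ell$, then $y_j$ is $2^j$-slow by Lemma 3.2. The phase invariance of $G_j$ gives $g_{j+1}=G_j(y_j,\dots,y_j^{(w-1)})$. Lemma 3.3 then gives the claim for $j+1$.

Thus $y_\ell^{(w+2)}=h_0+h_1$ is $L$-coherent. Taking $I=[0,L]$, we get
$$0=\Big|\int_0^Ly_\ell^{(w+2)}\Big|\ge\tfrac12\|h_0\|_1-\|h_1\|_1>0,$$
a contradiction.

By item 3 of Proposition 2.5, we may pass to a cascade with the same loops that satisfies the LARC. Proposition 2.6 and Lemma 2.3 give assertions 1 and 2. The weights increase strictly with $j$, so items 1 and 2 of Proposition 2.5 give assertion 3. $\square$

**3.5 Corollary:** *For $n\ge2^{31}$ and $c=2^{-17}$, we have $2^{c\sqrt n}\le T(n)\le\pi2^{n/2}$. The lower bound holds already among cascades whose frequencies all equal one. It also holds among cascades with frequencies in $[1,2]$ that are projections of regular LCSs satisfying the LARC.*

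**Proof:** Apply Theorem 3.4 with $\ell=\lfloor\sqrt{n/2^{31}}\rfloor\ge c\sqrt n$. For the upper bound, a cascade of dimension $n$ has depth at most $n/2-1$, and Proposition 2.6 applies. $\square$

In the regular case, Theorem 2.1 descends to these examples, because the projection is an open map. So points arbitrarily close to the singularity satisfy (1) in arbitrarily small time, while the singularity itself needs time at least $2^{c\sqrt n}$.

### 3.2 The bound in terms of the depth

If the dimension is left free, the doubling in Proposition 2.6 is optimal. This is so even when the linearized flow has period $2\pi$, in contrast with Remark 2.2.

**3.6 Theorem:** *For every $\ell\ge1$ there is a cascade of depth at most $\ell$, satisfying the LARC, whose linearized drift is $z\mapsto iz$ and for which*
$$3\cdot2^{\ell-1}\le\tau\le2\pi(2^\ell-1).$$

**Proof:** All frequencies equal one. The first layer is $\dot z_1=iz_1+|z_0|^2$, and the later layers will not involve $z_0$. Suppose that $j$ layers have been chosen, and let $x=(z_1,\dots)$ collect their variables.

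To gain compactness, we replace $|z_0|^2dt$ by a measure. Let $S>0$, let $a\ge0$, and let $\mu$ be a finite nonnegative measure on $[0,S]$, with $(a,\mu)\ne(0,0)$. Put
$$z_1(t):=ae^{it}+\int_{[0,t]}e^{i(t-s)}\,d\mu(s),$$
and solve the equations of the later layers from zero. Then $x$ is right-continuous and $\operatorname{Im}z_1$ is continuous. Call $(S,a,\mu)$ a *cycle of length $S$* if $x(S)=(a,0,\dots,0)$. A nontrivial loop gives a cycle with $a=0$.

We choose the layers so that every cycle of the first $j$ layers has length greater than $L_j:=3\cdot2^{j-1}$.

For $j=1$, a cycle satisfies $a\sin S+\int\sin(S-s)\,d\mu(s)=0$. If $S<\pi$, this forces $a=0$ and $\mu$ to be concentrated at $S$. Then $z_1(S)=a$ gives $\mu=0$, which is excluded. So $S\ge\pi>L_1$.

Assume now that the property holds for $j$.

**Step 1:** *For each cycle of length $S\le2L_j$, there is a monomial $Q$ in $x,\bar x$, of degree at least two, with $\int_0^Se^{-it}Q(x(t))\,dt\ne0$.*

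Suppose not. If $a=0$, then $\min\operatorname{supp}\mu<S$, and we move the origin of time to this point. So we may assume that $a>0$ or $0\in\operatorname{supp}\mu$. Then $z_1(t)$ lies in the open first quadrant for $0<t<\pi/2$.

Let $m$ be the image under $x$ of the complex measure $e^{-it}dt$ on $[0,S]$. The compactly supported measure $|x|^2m$ annihilates all polynomials. Hence $m$ vanishes away from the origin.

For small $\eta>0$, let $K_\eta$ be the closure of $x([\eta/2,\eta])$. On $K_\eta$ we have $\operatorname{Im}z_1>0$ and $\operatorname{Re}z_1\ge0$. The real part of the equality $m(K_\eta)=0$ reads
$$\int_{\{t;\ x(t)\in K_\eta\}}\cos t\,dt=0.$$
The times in $[0,\pi/2]$ contribute a positive amount. So there is $t_\eta\in(\pi/2,S]$ with $x(t_\eta)\in K_\eta$. Along a sequence $\eta\to0$, we have
$$t_\eta\to t_*\ge\pi/2,\qquad x(t_\eta)\to(a',0,\dots,0),\qquad\text{where }a':=a+\mu(\{0\}).$$
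In particular, $\operatorname{Im}z_1(t_*)=0$.

For $t_\eta\le t\le\min(S,t_\eta+1)$, positivity of $\mu$ gives
$$\operatorname{Im}z_1(t)\ge\operatorname{Im}\big(e^{i(t-t_\eta)}z_1(t_\eta)\big)>0.$$
Hence $t_\eta>t_*$ for small $\eta$ in the sequence. It follows that $t_*<S$ and, by right-continuity, that $x(t_*)=(a',0,\dots,0)$.

The cycle now splits in two.

- On $[0,t_*]$, take the initial value $a'$ and the measure $\mu|_{(0,t_*]}$.
- On $[t_*,S]$, take the initial value $a$ and the measure $\mu|_{(t_*,S]}$ plus an atom of mass $a'-a$ at $t_*$.

Neither trajectory is identically zero, so both are cycles after a translation of time. The induction hypothesis gives $S>2L_j$, a contradiction.

**Step 2:** *Finitely many monomials suffice.*

Let $\mathcal K$ be the set of cycles with $\pi\le S\le2L_j$ and $a+\mu([0,S])=1$. We use the weak\* topology for measures on $[0,2L_j]$. Along a convergent sequence of triples, the terminal values $z_1(S)$ converge, and the functions $z_1$ converge boundedly almost everywhere. By dominated convergence, the later layers converge uniformly.

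So $\mathcal K$ is compact, and the integrals of Step 1 are continuous on it. Hence there are monomials $Q_1,\dots,Q_k$ of degree at least two whose integrals have no common zero on $\mathcal K$. Take as layer $j+1$ the equations
$$\dot\zeta_s=i\zeta_s+Q_s(x),\qquad s=1,\dots,k.$$
Monomials are weighted homogeneous, so this is again a cascade. A cycle of the $j+1$ layers with length at most $2L_j$ would rescale to an element of $\mathcal K$ at which all $k$ integrals vanish. This completes the induction.

The theorem follows from item 3 of Proposition 2.5, Lemma 2.3 and Proposition 2.6. $\square$

## 4 LCSs on two-step groups

**4.1 Example:** *Regular LCSs with spectrum in a fixed finite set and unbounded waiting time.*

Consider the cascade
$$\dot z_0=2iz_0+u,\qquad\dot z_1=iz_1+|z_0|^2,\qquad\dot z_j=iz_j+z_{j-1}\quad(2\le j\le k).$$
The proof of Proposition 2.5 lifts it to an LCS satisfying the LARC on a two-step group of dimension at most $6k+2$. By (2), the spectrum of its derivation lies in $\{\pm i,\pm2i,\pm3i\}$.

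A nontrivial loop on the group projects to a nontrivial loop of the cascade. Along it, $e^{-it}|z_0|^2$ is the $k$-th derivative of the compactly supported function $e^{-it}z_k$. It is therefore orthogonal to the polynomials of degree less than $k$, and so
$$\int|z_0(t)|^2\,\sin t\,\prod_{j=1}^{k-1}(j\pi-t)\,dt=0.$$
The factor multiplying $|z_0|^2$ is positive almost everywhere on $[0,k\pi]$. By Lemma 2.3, the waiting time on the group is at least $k\pi$.

**4.2 Example:** *Two LCSs with real spectrum and infinite waiting time.*

Give $\mathbb R\times\mathbb R^k\times\mathbb R^k$ the product
$$(x,a,c)(x',a',c'):=(x+x',\ a+a',\ c+c'+x'a).$$
For any $k\times k$ matrix $J$, the maps $(x,a,c)\mapsto(e^{-t}x,e^{t(I+J)}a,e^{tJ}c)$ are automorphisms. Hence
$$\dot x=-x+u,\qquad\dot a=(I+J)a+ue_1,\qquad\dot c=Jc+uxe_1$$
is an LCS. In both cases below, the equations for $(x,a)$ satisfy Kalman's rank condition. Since $(x,a)$ are the coordinates of the abelianization, the LARC holds. Put $V:=c_1-x^2/2$.

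First take $k=1$ and $J=1$. This is a regular LCS on the Heisenberg group, and $\dot V=V+\frac32x^2$. So $V\ge0$ at every point reachable from the identity, and $\tau=\infty$.

Next take $k=2$ and $J(c_1,c_2):=(0,c_1)$, and read $c_2$ modulo $\mathbb Z$. The system descends to this five-dimensional quotient group. The singularities of its drift form the circle $\{x=0,\ a=0,\ c_1=0\}$. Now $\dot V=x^2\ge0$, so $V$ is constant on each control set. The level sets of $V$ have empty interior, and hence so does every control set.

**4.3 Remark:** The last system satisfies the LARC and has a compact set of singularities. So Theorem 3.4 in the arXiv version of [7] does not hold as stated. Its proof uses that the drift becomes regular after factoring out the singularities, which fails when $\ker A\ne\ker A^2$. In [5], compactness is imposed on the generalized kernel, and the example shows that it cannot be imposed on the kernel alone. The regular case, which is the only one used in this paper, is not affected.
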